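# Global $H_\infty$ Attitude Tracking on $SO(3)$ with Actuator Lags and Delays: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global nonlinear $H_\infty$ problem is studied for a rigid body with three independent body-fixed torque actuators. The attitude error, rate error and commanded torque carry constant weights. Each actuator is either ideal or a stable linear system with no instantaneous response, such as a lag or a pure delay. It is proved that a finite $\mathcal L_2$ gain is achievable if and only if the inertia is spherical or at least one actuator is ideal. The direction of that actuator is immaterial, and the impossibility applies to all causal controllers. For actuators with a common small time scale $\epsilon$, the largest disturbance energy up to which a fixed gain above the control weight can be guaranteed is also estimated. It is of order $\epsilon^{-4}$ for axisymmetric bodies and, up to a squared logarithm, of order $\epsilon^{-3}$ for triaxial bodies.

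## 1 Introduction

The rigid body is a standard example for which nonlinear $H_\infty$ controllers are known in closed form. Kang [2] and Dalsmo and Egeland [3] solved Hamilton–Jacobi–Isaacs inequalities for spacecraft. The inverse optimal method of Krstić and Li [4] was applied to quaternion feedback by Luo, Chu and Ling [5], and to PD control on $SO(3)$ by Aslam and Haydar [1]. The bound in [1] holds for disturbances of any size, because the gyroscopic torque does no work and never has to be cancelled.

These designs assume that the commanded torque is applied instantly. Optimal controllers have stability margins against certain classes of input dynamics [6], and robustness of quaternion PD control to such dynamics is studied in [7]. Attitude control with feedback delay has been treated through sufficient conditions, for example in [8]. To our knowledge, it has remained open whether any controller can retain a global energy-gain bound when the actuators have lags or delays.

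This paper answers that question for three actuators with independent axes, each of which is either ideal or a stable linear system without instantaneous response. The penalized signal contains the rotation angle of the attitude error, the rate error and the commanded torque. The main result, Theorem 6, is:

> A finite global $\mathcal L_2$ gain is achievable if and only if the inertia is spherical or at least one actuator is ideal.

Necessity holds however fast the actuators are, and even for discontinuous controllers that have unlimited torque and measure the disturbance. At high rates, a comparatively small disturbance can reverse the angular velocity in the body frame before a command takes effect. For a triaxial body it uses the intermediate-axis flip [9]. For an axisymmetric body it shifts the nutation phase.

Sufficiency holds however slow the other two actuators are, and for every direction of the ideal one. This contrasts with stabilization of the angular velocity by a single torque [10, 11], where some directions must be excluded. For most directions, the ideal actuator holds the rate near an invariant plane of Euler's equations, on which repeated reversals cannot occur for free.

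Theorem 9 describes what survives when all three actuators have a small time scale $\epsilon$. Every level $\gamma>\sqrt r$ allowed in [1] can be kept up to a disturbance energy of order $\epsilon^{-4}$ for axisymmetric bodies and $\epsilon^{-3}$ for triaxial bodies. No controller improves either exponent.

Section 2 introduces the notation and the actuator model, and Section 3 formulates the problem. The results are presented in Section 4, and Section 5 concludes. The two longer proofs are given in Sections 6 and 7.

## 2 Preliminaries

### 2.1 Notation

Signals vanish for $t<0$. The $\mathcal L_2(0,T)$ norm is written $\|\cdot\|_T$, or $\|\cdot\|$ when $T$ is understood. The energy of $d$ is $\int_0^\infty|d|^2dt$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the inertia, on the axes $b_i$ and measures $\mu_i$ below, and on $r,\gamma,\Gamma$ where these occur.

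### 2.2 Actuator Model

Let $b_1,b_2,b_3\in\mathbb R^3$ be linearly independent. A command $u=\sum_i u_ib_i$ produces the torque

$$
(\mathcal Au)(t)=\sum_{i=1}^3 b_i\int u_i(t-\epsilon_i\sigma)\,\mu_i(d\sigma). \tag{2.1}
$$

Here $\epsilon_i\ge0$, and $\mu_i$ is a signed measure on $(0,\infty)$ with total mass one and $\int(1+\sigma)\,|\mu_i|(d\sigma)<\infty$.

Actuator $i$ is *ideal* if $\epsilon_i=0$. For $\epsilon_i>0$, the model includes all stable, strictly proper rational transfer functions with unit static gain, pure delays, and their series connections.

Let $\Pi_iu=u_ib_i$, and put

$$
\bar\epsilon=\max_i\epsilon_i,\qquad \kappa=\sum_i|\Pi_i|\int(1+\sigma)\,|\mu_i|(d\sigma).
$$

**Lemma 1.** *We have $\|\mathcal Ax\|_T\le\kappa\|x\|_T$. If $x$ is absolutely continuous and $x(0)=0$, then*

$$
\|\mathcal Ax-x\|_T\le\kappa\bar\epsilon\,\|\dot x\|_T, \tag{2.2}
$$

$$
\|\mathcal Ax-x\|_T^2\le\kappa^2\bar\epsilon\int_0^T|x||\dot x|\,dt. \tag{2.3}
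$$

*Proof.* The first two bounds follow from Minkowski's inequality and $\|x-x(\cdot-h)\|_T\le h\|\dot x\|_T$.

For any vectors $x,y$,

$$
(|x|x-|y|y)\cdot(x-y)\ge\tfrac12(|x|+|y|)|x-y|^2,
$$

so $|x-y|^2\le2\big||x|x-|y|y\big|$. Since $\big|\frac{d}{dt}(|x|x)\big|\le2|x||\dot x|$, it follows that

$$
\|x-x(\cdot-h)\|_T^2\le4h\int_0^T|x||\dot x|\,dt.
$$

Minkowski's inequality and $2\sqrt\sigma\le1+\sigma$ give (2.3). ∎

### 2.3 Euler's Equations

Let $J=J^\top>0$ and $f(\omega)=-J^{-1}(\omega\times J\omega)$. The body is *spherical*, *axisymmetric* or *triaxial* if $J$ has one, two or three distinct eigenvalues, respectively. In the spherical case $f=0$.

Otherwise, choose right-handed principal axes with $J_1=J_2\ne J_3$ or $J_1<J_2<J_3$. A diagonal scaling $x=\Lambda\omega$ turns $\dot\omega=f(\omega)$ into $\dot x=F(x)$, where

$$
F(x)=\begin{cases}(-x_2x_3,\ x_1x_3,\ 0)&\text{(axisymmetric)},\\ (-x_2x_3,\ x_1x_3,\ -x_1x_2)&\text{(triaxial)}.\end{cases} \tag{2.4}
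$$

In the first case $\Lambda=\operatorname{diag}(1,1,(J_3-J_1)/J_1)$. In the second, $\Lambda_{ii}=\sqrt{\alpha_j\alpha_k}$, where $\alpha_i=|J_j-J_k|/J_i$ and $\{i,j,k\}=\{1,2,3\}$. A torque $\tau$ enters these equations as $\Lambda J^{-1}\tau$.

## 3 Problem Formulation

Let $R\in SO(3)$ and $\omega\in\mathbb R^3$ be the attitude and rate errors. With the actuators included, the tracking error system of [1] becomes

$$
\dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+\mathcal Au+d, \tag{3.1}
$$

where $\omega^\times y=\omega\times y$. For a constant reference, $d$ is the external torque. For a moving reference, it is the extended disturbance of [1], which we likewise treat as an input. *Rest* means $(R,\omega)=(I,0)$.

Let $\theta\in[0,\pi]$ be the rotation angle of $R$, and fix $r>0$. The penalized signal is

$$
z=(\theta,\ \omega,\ \sqrt r\,u).
$$

Unlike the error vector used in [1], $\theta$ does not vanish at $180^\circ$.

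A *controller* assigns, for each initial state, a locally square-integrable command $u$ to each locally square-integrable disturbance $d$. The only requirement is causality: $u$ on $[0,t]$ depends only on $d$ on $[0,t]$. Every well-posed feedback, whether static, dynamic, adaptive or hybrid, defines such a map. The state then exists for all time, since

$$
\tfrac{d}{dt}|J\omega|\le|\mathcal Au+d|. \tag{3.2}
$$

**Definition 2.** The global $H_\infty$ problem is *solvable* if there are a controller, a constant $\gamma<\infty$ and a finite-valued function $S$ such that

$$
\|z\|_T^2\le S(R(0),\omega(0))+\gamma^2\|d\|_T^2 \tag{3.3}
$$

for all initial states, all $d$ and all $T$.

For disturbances of finite energy, (3.3) implies convergence to rest. Indeed, $\theta^2$, $\omega^\top J\omega$ and their derivatives are then integrable.

## 4 Robust Attitude Tracking with Non-Ideal Actuators

### 4.1 Storage Function for the Attitude Loop

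We first reduce attitude control to rate control. Let $(q_0,q)$ be a unit quaternion representing $R$, with $q_0(0)\ge0$ and

$$
\dot q_0=-\tfrac12q\cdot\omega,\qquad \dot q=\tfrac12(q_0\omega+q\times\omega).
$$

Its sign is reversed whenever $q_0=-\frac12$. This is the hysteresis mechanism of Mayhew, Sanfelice and Teel [12]. Define a rate command $\nu$ and its error $s$ by

$$
\dot\nu=-\nu-q,\qquad\nu(0)=0,\qquad s=\omega-\nu. \tag{4.1}
$$

Then $|\nu|\le1$, and

$$
J\dot s=-s\times Js+u+e, \tag{4.2}
$$

where

$$
e=d+p+(\mathcal Au-u),\qquad p=-J\dot\nu-\nu\times Js-s\times J\nu-\nu\times J\nu. \tag{4.3}
$$

**Lemma 3.** *Along every motion starting at rest, $\|\theta\|_T+\|\omega\|_T+\|p\|_T\le C\|s\|_T$.*

*Proof.* Consider

$$
W=2(1-q_0)+\tfrac12|\nu|^2+\tfrac12\nu\cdot q.
$$

It is nonnegative because $2(1-q_0)\ge|q|^2$. At a sign reversal the first term drops by $2$ and the last changes by at most $1$, so $W$ decreases. Between reversals, $|\dot q|\le\frac12(|\nu|+|s|)$ gives

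$$
\dot W\le-\tfrac14(|q|^2+|\nu|^2)+(|q|+|\nu|)|s|.
$$

Integration yields $\|q\|+\|\nu\|\le C\|s\|$. Finally, $\theta\le\pi|q|$ and $|\omega|+|p|\le C(|q|+|\nu|+|s|)$. ∎

### 4.2 Auxiliary System

We now regard (4.2) as a system with an ideal control $u$ and an arbitrary input $e$. The aim is a feedback which attenuates $e$ and which the actuators can reproduce accurately at all rates.

**Theorem 4.** *Suppose that the body is spherical or that some actuator is ideal, and let $\bar\epsilon\le1$. For every sufficiently large $k$ there is a locally Lipschitz feedback $u=u_k(s)$ such that all solutions of (4.2) with $s(0)=0$ satisfy*

$$
k\|s\|_T+\|u\|_T\le C\|e\|_T, \tag{4.4}
$$

$$
\|\mathcal Au-u\|_T\le C_k\sqrt{\bar\epsilon}\,\|e\|_T. \tag{4.5}
$$

*The constant $C$ is independent of $k$. Both $C$ and $C_k$ are independent of $T$ and $\bar\epsilon$.*

*Proof.* See Section 6. ∎

### 4.3 Worst-Case Disturbances

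Call $E>0$ *$\Gamma$-tolerable* if some controller, starting at rest, ensures

$$
\|\omega\|_T\le\Gamma\sqrt E,\qquad\|u\|_T\le\Gamma\sqrt E
$$

for all $T$ and all disturbances of energy at most $E$.

**Theorem 5.** *Suppose that the body is not spherical and that $\epsilon=\min_i\epsilon_i>0$. For every $\Gamma>0$ there is a finite $E_0$ such that no $E\ge E_0$ is $\Gamma$-tolerable. For small $\epsilon$ one can take*

$$
E_0=\begin{cases}C\epsilon^{-4}&\text{(axisymmetric)},\\ C\epsilon^{-3}\log^2(1/\epsilon)&\text{(triaxial)}.\end{cases}
$$

*Proof.* See Section 7. ∎

### 4.4 Solvability of the $H_\infty$ Problem

These results combine to give the main theorem.

**Theorem 6.** *The global $H_\infty$ problem for (3.1), with the actuators (2.1), is solvable if and only if the body is spherical or at least one actuator is ideal.*

*Proof. Necessity.* If (3.3) holds at rest, then every positive $E\ge S(I,0)$ is $\Gamma$-tolerable with $\Gamma^2=(1+\gamma^2)/\min(1,r)$. Theorem 5 excludes this unless the body is spherical or some $\epsilon_i$ vanishes.

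*Sufficiency.* If $(R,\omega,u,d)$ solves (3.1) and $\lambda>0$, then

$$
\big(R(\lambda t),\ \lambda\omega(\lambda t),\ \lambda^2u(\lambda t),\ \lambda^2d(\lambda t)\big)
$$

solves the same system with time scales $\epsilon_i/\lambda$. The norms of $\theta,\omega,u,d$ change by fixed factors, so solvability is unaffected. We may therefore assume that $\bar\epsilon$ is as small as we wish.

Apply (4.1) with $u=u_k(s)$. Between sign reversals, the closed loop is a locally Lipschitz retarded equation, so it has a unique local solution. For a motion starting at rest, (4.3), Lemma 3 and Theorem 4 give

$$
\|e\|_T\le\|d\|_T+\big(C/k+C_k\sqrt{\bar\epsilon}\big)\|e\|_T
$$

throughout the interval of existence. Choose $k$, and then $\bar\epsilon$, so that the bracket is at most $\frac12$. Then $\|e\|_T\le2\|d\|_T$, and hence $\|z\|_T\le C\|d\|_T$.

For another initial state, each integrated inequality in Lemma 3 and Section 6 acquires the initial value of its storage function. The bounds (2.2) and (2.3) acquire a term from the jump $x(0)$. These contributions add to each norm estimate a constant independent of $T$ and $d$, which gives (3.3).

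By (3.2), $\omega$ is then bounded on bounded time intervals. Between two reversals $q_0$ must travel from $\frac12$ to $-\frac12$, so reversals cannot accumulate. The solution therefore exists for all time. ∎

**Remark 7.** The necessity proof uses only the penalties on $\omega$ and $u$. The state penalty in [1] dominates a multiple of $|\omega|^2$. Thus, for a non-spherical body without an ideal actuator, no retuning or replacement of that PD law recovers its global inequality, at any level $\gamma$.

**Remark 8.** The theorem concerns a linear gain with constant weights. It does not exclude stabilization, nonlinear gains, or the state-dependent control weights allowed in [4]. With one ideal actuator it provides a finite level, but does not identify the best one.

### 4.5 Tuning Guidelines

Let $\epsilon_1=\epsilon_2=\epsilon_3=\epsilon>0$. Define $E^*(\gamma,\epsilon)$ as the supremum of those $E$ for which some controller ensures $\|z\|_T\le\gamma\|d\|_T$, from rest, for all $T$ and all disturbances of energy at most $E$.

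**Theorem 9.** *Fix $\gamma>\sqrt r$. For all sufficiently small $\epsilon$,*

$$
\begin{aligned}
c\,\epsilon^{-3}\le E^*&\le C\epsilon^{-3}\log^2(1/\epsilon)&&\text{(triaxial)},\\
c\,\epsilon^{-4}\le E^*&\le C\epsilon^{-4}&&\text{(axisymmetric)},\\
E^*&=\infty&&\text{(spherical)}.
\end{aligned}
$$

*Proof.* Every $E<E^*$ is $\Gamma$-tolerable with $\Gamma^2=\gamma^2/\min(1,r)$. The upper bounds therefore follow from Theorem 5.

For the lower bounds, take a small $\beta>0$ and $\epsilon\le\beta^2$. Use (4.1) with $u=-Ks$, where

$$
K=\begin{cases}\operatorname{diag}(1/\beta,\ 1/\beta,\ \beta/\epsilon)&\text{(axisymmetric)},\\ (\beta/\epsilon)I&\text{(otherwise)}.\end{cases} \tag{4.6}
$$

Let $k_0\ge1/\beta$ be the smallest eigenvalue of $K$. Since $K$ is a linear combination of $I$ and $J$, we have $Ks\cdot(s\times Js)=0$. Hence $V=\frac12s^\top KJs$ satisfies $\dot V=-|u|^2-u\cdot e$, and

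$$
\|u\|_T\le\|e\|_T,\qquad\|s\|_T\le\beta\|e\|_T,\qquad|s(T)|^2\le C\|e\|_T^2/k_0. \tag{4.7}
$$

Moreover, $|Kf(s)|\le C\eta|s||u|$. Here $\eta=1$ for a triaxial body and $\eta=0$ for a spherical body. For an axisymmetric body we can take $\eta=\epsilon/\beta^2$, because $f(s)$ has no third component, $|f(s)|\le C|s||s_3|$, and $|s_3|\le\epsilon|u|/\beta$.

Suppose that $\epsilon\eta|s|\le\beta$ on $[0,T]$. Since $\epsilon|K|=\beta$, (2.2) and Lemma 3 give

$$
\|\mathcal Au-u\|+\|p\|\le\kappa\epsilon\|K\dot s\|+C\|s\|\le C\beta\|e\|.
$$

Thus $\|e\|\le\|d\|/(1-C\beta)$. Fixing $\beta$ small enough, we obtain

$$
\|z\|^2\le\frac{r+C\beta^2}{(1-C\beta)^2}\|d\|^2\le\gamma^2\|d\|^2.
$$

By (4.7) and continuity, the supposition holds for all $T$ provided that $C(\epsilon\eta)^2E<\beta^2k_0$. This permits $E=c\beta^3\epsilon^{-3}$ in the triaxial case, $E=c\beta^5\epsilon^{-4}$ in the axisymmetric case, and every $E$ in the spherical case. ∎

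The satellite considered in [1] has $J=\operatorname{diag}(10,10,8)$ and is axisymmetric. For such a body, (4.6) attains the optimal order by using the available bandwidth on the symmetry axis only. This keeps the nutation slow enough for moderate transverse gains to damp it.

## 5 Conclusion

For the actuators (2.1), global $H_\infty$ attitude tracking of a non-spherical body requires one ideal torque axis, and any one axis is enough. Without one, a finite gain can be guaranteed only up to a finite disturbance energy. For a common actuator time scale, the exponent of this energy range has been determined. The logarithmic gap for triaxial bodies remains open, as does the case of actuators with a partial direct feedthrough.

## 6 Proof of Theorem 4

For a spherical body, take $u=-kJs$. Then $\dot s=-ks+J^{-1}e$, so $k\|s\|+\|\dot s\|\le C\|e\|$, and (2.2) applies.

Otherwise, let $b$ be the axis of an ideal actuator. Commands along $b$ do not contribute to $\mathcal Au-u$. Write $x=\Lambda s$ and $\tilde e=\Lambda J^{-1}e$.

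By (2.4), the linear forms $x_1\pm x_3$ in the triaxial case, and $x_3$ in the axisymmetric case, satisfy an identity

$$
n(f(s))=l(s)\,n(s) \tag{6.1}
$$

with $l$ linear. Their kernels are the classical invariant planes of Euler's equations. One of these forms is nonzero on $J^{-1}b$, except in two cases: $b$ is the intermediate axis of a triaxial body, or $b$ is an equatorial axis of an axisymmetric body.

### 6.1 An Axis Transverse to an Invariant Plane

Choose $n$ satisfying (6.1) and $n(J^{-1}b)=1$. With $|\xi|_J^2=\xi^\top J\xi$, define

$$
y=n(s),\qquad\xi=s-yJ^{-1}b,\qquad m=1+|\xi|_J,\qquad v=(m+|y|)y.
$$

Apply the feedback

$$
u=-kJ\xi-kvb.
$$

We have $\xi\in\ker n$ and $|y|+y^2+|s||y|\le C|v|$. The closed loop is

$$
\dot y=l(s)y-kv+n(J^{-1}e),\qquad\dot\xi=f(\xi)-k\xi+g,
$$

where $|g|\le C(|v|+|e|)$.

Since $f$ preserves $|\xi|_J$, we have $\dot m\le C|g|$. Therefore $U=\frac12my^2+\frac13|y|^3$ satisfies

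$$
\dot U=v\dot y+\tfrac12\dot m\,y^2\le-(k-C)v^2+C|v||e|.
$$

For large $k$, this gives $k\|v\|\le C\|e\|$ and $\|g\|\le C\|e\|$. Differentiating $|\xi|_J^2$ then gives $k\|\xi\|\le C\|e\|$, which proves (4.4).

It remains to bound the variation of $\xi$. On the plane $\ker n$, the field $f$ is quadratic and $J$-orthogonal to $\xi$. In suitable $J$-orthonormal coordinates it therefore has the form

$$
f(\xi)=\alpha\xi_1(-\xi_2,\xi_1),\qquad\alpha\ge0.
$$

Let $\vartheta\in[0,\pi]$ be the angle between $\xi$ and the positive $\xi_2$-axis, and put $Y=|\xi|_J^2\vartheta\ge0$. This function has local Lipschitz constant at most $C|\xi|$.

Off the $\xi_2$-axis, the derivative of $\vartheta$ along $f$ is $-\alpha|\xi_1|$. On that axis, $f$ vanishes. Thus, almost everywhere,

$$
\dot Y\le-|\xi|_J|f(\xi)|_J+C|\xi||g-k\xi|.
$$

Integration gives

$$
\int_0^T|\xi||\dot\xi|\,dt\le C\|\xi\|\,\|g-k\xi\|\le C\|e\|^2.
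$$

Applying (2.3) to $kJ\xi$ proves (4.5).

### 6.2 The Intermediate Axis of a Triaxial Body

Choose $u$ so that

$$
\dot x=F(x)+(0,v,0)+g,\qquad v=-|x|x_2,\qquad g=-kx+\tilde e.
$$

The term containing $v$ is commanded along $b$.

Both $X=x_1^2+x_2^2$ and $Z=x_2^2+x_3^2$ are first integrals of $F$. Since $x_2v\le0$, differentiating $X+Z$ gives $k\|x\|\le C\|e\|$. Hence $\|g\|\le C\|e\|$.

Define

$$
\Delta^2=XZ=x_1^2x_3^2+v^2,\qquad U_0=\frac{XZ}{\sqrt{X+Z}},\qquad U_1=x_1x_2x_3,
$$

with $\Delta\ge0$ and $U_0(0)=0$. Then

$$
|U_1|\le\frac{\Delta^2}{2|x|}\le U_0,\qquad|\nabla U_0|+|\nabla U_1|\le C\Delta.
$$

Also,

$$
\frac{\partial U_0}{\partial x_2}=2x_2\left(\sqrt{X+Z}-\frac{XZ}{(X+Z)^{3/2}}\right),
$$

and the bracket is at least $\frac34|x|$. It follows that

$$
\dot U_0\le-\tfrac32v^2+C\Delta|g|,\qquad\dot U_1\ge\tfrac12x_1^2x_3^2-\tfrac32v^2-C\Delta|g|.
$$

The nonnegative function $U_0-\frac12U_1$ therefore has derivative at most $-\frac14\Delta^2+C\Delta|g|$. Consequently, $\|\Delta\|\le C\|e\|$.

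Since $|v|\le\Delta$ and $|F(x)|\le\Delta$, we obtain (4.4) and $\|\dot x\|\le C\|e\|$. Now (2.2) proves (4.5).

### 6.3 An Equatorial Axis of an Axisymmetric Body

Take the second principal axis along $b$. Here the controller deliberately spins the body about its symmetry axis, so that nutation carries the transverse rate past the ideal actuator.

Put

$$
\rho=\sqrt{x_1^2+x_2^2},\qquad y=x_3-\rho,\qquad L=6k,\qquad\chi=\min(1,L/\rho),
$$

and choose $u$ so that

$$
\dot x=F(x)-(k\chi x_1,\ kx_2,\ Ly)+\tilde e.
$$

Differentiating $\rho^2$ gives

$$
\tfrac12\rho(T)^2+k\int_0^T(\chi x_1^2+x_2^2)\,dt\le\|\rho\|\|\tilde e\|. \tag{6.2}
$$

Moreover, $|\dot\rho|\le k\rho+|\tilde e|$ and $\dot y=-Ly+\tilde e_3-\dot\rho$. Hence

$$
L\|y\|\le k\|\rho\|+2\|\tilde e\|. \tag{6.3}
$$

Consider $\Theta=(1-\chi)x_1x_2/\rho$. It is $2$-Lipschitz, vanishes for $\rho\le L$, and satisfies $|\Theta|\le\rho^2/(2L)$. Its derivative along $F$ is $(1-\chi)(x_1^2-x_2^2)x_3/\rho$. Substituting $x_3=\rho+y$, we find

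$$
\dot\Theta\ge(1-\chi)x_1^2-x_2^2-\rho|y|-\frac{2\rho}{L}(k\rho+|\tilde e|).
$$

Integrating and using (6.2) and (6.3) yields

$$
\|\rho\|^2\le\frac2k\|\rho\|\|\tilde e\|+\frac{\|\rho\|}{L}\big(3k\|\rho\|+5\|\tilde e\|\big).
$$

Thus $k\|\rho\|\le6\|\tilde e\|$. Together with (6.3), this proves (4.4).

The command components not along $b$ are multiples of $\chi x_1$ and $y$. Their derivatives satisfy

$$
\big|\tfrac{d}{dt}(\chi x_1)\big|\le L|x_3|+k\rho+|\tilde e|,\qquad|\dot y|\le L|y|+k\rho+2|\tilde e|.
$$

Hence (2.2) proves (4.5). ∎

## 7 Proof of Theorem 5

### 7.1 Reduction to a Previewed Torque

Since the $\mu_i$ are measures on $(0,\infty)$, there is $\sigma_0>0$ such that

$$
\sum_i|\Pi_i|\,|\mu_i|\big((0,\sigma_0)\big)\le\frac1{2\Gamma}.
$$

Put $h=\sigma_0\epsilon$. Let $\Phi$ be the set of signals $\phi$ that vanish on $[0,h]$ and have energy at most $\kappa^2\Gamma^2E$.

**Lemma 10.** *Suppose that there are a time $T$ and a map $\phi\mapsto d^\circ$ on $\Phi$ with the following properties:*

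1. *The restriction of $d^\circ$ to $[0,t]$ depends only on that of $\phi$ to $[0,t+h/2]$.*
2. *$\|d^\circ\|_T\le\frac12\sqrt E$.*
3. *The body driven from rest by the total torque $\phi+d^\circ$ has $\|\omega\|_T\ge2\Gamma\sqrt E$.*

*Then $E$ is not $\Gamma$-tolerable.*

*Proof.* Suppose that a controller tolerates $E$. Split $\mathcal Au=\phi+\tau$, where $\phi$ and $\tau$ come from $\sigma\ge\sigma_0$ and $\sigma<\sigma_0$ in (2.1), respectively. For $0<\delta\le h/2$, define

$$
d(t)=d^\circ(t)-\tau(t-\delta)\quad\text{on }[0,T],
$$

and set $d=0$ afterwards.

This defines $d$ in steps of length $\delta$. Indeed, suppose that $d$ is known on $[0,t]$ and has energy at most $E$ there. By causality, $u$ is known on $[0,t]$, with $\|u\|_t\le\Gamma\sqrt E$. This determines $\tau$ on $[0,t]$, with $\|\tau\|_t\le\frac12\sqrt E$. It also determines $\phi$ on $[0,t+h]$, where $\phi$ agrees with an element of $\Phi$. By properties 1 and 2, $d$ is determined for one more step and still has energy at most $E$.

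The resulting total torque is $\phi+d^\circ+\tau-\tau(\cdot-\delta)$. The integral of $\tau-\tau(\cdot-\delta)$ over any $[0,t]\subset[0,T]$ has modulus at most $\sqrt{\delta E}$. By (3.2), both the actual motion and the motion in property 3 are bounded on $[0,T]$, independently of $\delta$. Grönwall's inequality shows that they differ uniformly by $O(\sqrt\delta)$. For small $\delta$ we obtain $\|\omega\|_T>\Gamma\sqrt E$, a contradiction. ∎

Both constructions of $d^\circ$ use the following device. Fix an integer $N\ge16\kappa^2\Gamma^2$. Starting at time $0$ or $h/2$, divide time into cells, each made of $N$ slots of length $\ell$, where $N\ell\le h/4$.

In each cell, call *quiet* the first slot on which $\phi$ has least energy. The very first slot is quiet, because $\phi$ vanishes on the first cell. Call the intervals between consecutive quiet slots *gaps*. Their lengths are less than $2N\ell$. A preview of $h/2$ covers the current cell and the next, so at the start of a quiet slot the following gap, and $\phi$ on it, are known.

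Let $d^\circ$ cancel $\phi$ on the quiet slots. The norm of this contribution is at most

$$
\kappa\Gamma\sqrt{E/N}\le\tfrac14\sqrt E.
$$

In fixed linear coordinates for $\omega$, there remains a forcing $g$ supported on the gaps, with norm at most $C_0\sqrt E$. We may add any steering input $a$ with

$$
\|a\|_T\le c_0\sqrt E \tag{7.1}
$$

without violating property 2. The constants $C_0,c_0>0$ are independent of $E$ and $h$.

### 7.2 Axisymmetric Bodies

Start the cells at time $0$, with $\ell=h/(4N)$. In the coordinates (2.4), put $\zeta=x_1+ix_2$ and $\psi(t)=\int_0^tx_3$. Writing $g_\perp=g_1+ig_2$ and $a_\perp=a_1+ia_2$, we have

$$
\tfrac{d}{dt}(e^{-i\psi}\zeta)=e^{-i\psi}(g_\perp+a_\perp),\qquad\ddot\psi=g_3+a_3.
$$

Set $\alpha=4\pi/\ell^2$ and $a_\perp=\alpha e^{i\psi}$. On the gaps, set $a_3=0$.

On each quiet slot, we either take $a_3=0$, or take $a_3=\alpha$ on the first half and $a_3=-\alpha$ on the second. The second choice adds exactly $\pi$ to $\psi$ at all times after the slot. One of the two choices therefore ensures

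$$
\operatorname{Re}\int_{\text{next gap}}e^{-i\psi}g_\perp\,dt\ge0.
$$

With this choice, only an unfinished gap can contribute negatively to $\operatorname{Re}(e^{-i\psi}\zeta)$. Hence

$$
|\zeta(t)|\ge\alpha t-C_0\sqrt{hE}.
$$

Define $T$ by $2\alpha^2T=c_0^2E$. Then (7.1) holds, and

$$
\|\omega\|_T\ge\|\zeta\|_T\ge\left(\frac{c_0T}{\sqrt6}-C_0\sqrt{hT}\right)\sqrt E.
$$

Property 3 follows when $T\ge C(1+h)$. Lemma 10 thus applies to every $E\ge C(1+h)h^{-4}$, as required.

### 7.3 Triaxial Bodies

Put $y_\pm=(x_1\mp x_3)/2$, $y_0=x_2$ and $y=(y_+,y_0,y_-)$. The free equations become

$$
\dot y_+=y_0y_+,\qquad\dot y_0=y_-^2-y_+^2,\qquad\dot y_-=-y_0y_-. \tag{7.2}
$$

They are invariant under the symmetry $(y_+,y_0,y_-)\mapsto(y_-,-y_0,y_+)$. The equilibria $(0,\pm m,0)$ are joined by the flip

$$
y(t)=(m\operatorname{sech}mt,\ -m\tanh mt,\ 0) \tag{7.3}
$$

and by its image under this symmetry. Before each gap, we will choose the equilibrium at which the forcing moves $m$ in the desired direction.

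**Scaling.** Define $A$ by $c_0\sqrt E=6A/\sqrt h$. Measure rates in units of $A$, time in units of $1/A$ and inputs in units of $A^2$, keeping the same letters. Then $h$ becomes $H=Ah$, the budget (7.1) becomes $\|a\|\le6/\sqrt H$, and $g$ has energy at most $C/H$.

Set $P=2\log(2+A+H)$ and $\ell=4P+2$. Assume that

$$
H\ge C_1P \tag{7.4}
$$

for a sufficiently large constant $C_1$. Then $H$ and $P$ are large, $N\ell\le H/4$, and

$$
\int_0^\infty|g|^2dt\le\tfrac1{10},\qquad\int_G|g|\,dt\le\tfrac1{10}\quad\text{for every gap }G. \tag{7.5}
$$

On $[0,H/2]$, apply $a=(0,4/H,0)$. This brings the state to $(0,2,0)$ and has norm less than $3/\sqrt H$. Start the cells at $H/2$.

**Crossing a gap.** Let $m\in[\frac32,\frac52]$. Let $[t_0,t_1]$ consist of a gap $G$ and the preceding $P$ units of time, and take $a=0$ there. We seek a solution with

$$
y_0(t_0)=m,\qquad y_-(t_0)=0,\qquad y_+(t_1)=0.
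$$

This is a boundary value problem of Shilnikov's type [13], which we solve directly.

Temporarily replace $y_0$ by $\max(y_0,1)$ in the equations for $y_\pm$, and $y_+^2$ by $\min(y_+^2,1)$ in the equation for $y_0$. Solutions of the modified forced system exist on all of $[t_0,t_1]$. By (7.5) and variation of constants, $y_+(t_1)$ has the sign of $y_+(t_0)$ when $y_+(t_0)=\pm1$. Some intermediate initial value therefore gives $y_+(t_1)=0$. For that solution,

$$
|y_+(t)|\le\int_t^{t_1}e^{t-t'}|g(t')|\,dt',\qquad|y_-(t)|\le\int_{t_0}^te^{t'-t}|g(t')|\,dt'.
$$

Write $E_G=\int_G|g|^2dt$. These bounds imply

$$
|y_\pm|\le\tfrac1{10},\qquad\int_{t_0}^{t_1}y_\pm^2\,dt\le E_G,\qquad y_-(t_1)^2\le E_G.
$$

In particular $y_0\ge m-\frac15>1$, so the solution also solves the unmodified system. Since $g$ vanishes on $[t_0,t_0+P]$, we have $|y_+(t_0)|\le e^{-P}$.

By symmetry, there is a second solution near $(0,-m,0)$. The final magnitudes $m'=|y(t_1)|$ of these two solutions satisfy, respectively,

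$$
\Big|m'-m\mp\int_Gg_0\,dt\Big|\le2E_G.
$$

Select a sign for which $\pm(m-2)\int_Gg_0\,dt\le0$. Then

$$
|m'-2|\le\max\big(|m-2|,\tfrac1{10}\big)+2E_G. \tag{7.6}
$$

**Crossing a quiet slot.** Suppose that a quiet slot begins with $m=|y|\in[\frac32,\frac52]$ and, up to the symmetry, $y_+=0$ and $y_0\ge1$. Use the preview to select the solution for the next gap, as above. Then proceed as follows.

1. Apply no steering for time $P$. The state comes within $Ce^{-P}$ of $(0,m,0)$.
2. In unit time, move along a straight line to $(0,m,0)$ if the selected solution lies near that point. Otherwise, move to the point $t=-P$ of (7.3).
3. Apply no steering for time $2P$.
4. In unit time, move along a straight line to the initial point of the selected solution.

Exactly $P$ units of the slot remain, as required for crossing the gap. Both straight segments lie within $Ce^{-P}$ of an equilibrium, so they require only $|a|\le Ce^{-P}$.

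The hypothesis holds at the first slot. By (7.5) and (7.6), $|m-2|\le\frac3{10}$ at the start of every quiet slot, so the construction continues indefinitely. It keeps $|y|\ge1$ after time $H/2$.

**Choice of horizon.** Stop at the scaled time $H/2+C_2A^2/H$. In the original units,

$$
\|\omega\|_T^2\ge c\,C_2A^2/h\ge4\Gamma^2E
$$

for a suitable constant $C_2$, which we fix before choosing $C_1$. The scaled steering energy spent in the quiet slots is at most

$$
C\,(1+A^2/H)\,e^{-2P}\le9/H,
$$

by the definition of $P$ and because $H$ is large. Together with the initial spin-up, this respects the budget $\|a\|\le6/\sqrt H$.

Lemma 10 therefore applies whenever (7.4) holds. For fixed $h$, this is the case for all large $A$. For small $h$, it suffices that $A\ge Ch^{-1}\log(1/h)$. Since $E=36A^2/(c_0^2h)$ and $h=\sigma_0\epsilon$, the theorem follows. ∎
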